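# Sharp limits for the detection of Khoudraji asymmetry in bivariate extreme-value copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khoudraji's device turns a symmetric extreme-value copula into an asymmetric one with shape parameters $\lambda$ and $\kappa$. In this paper, the number of observations that a rank test needs to detect this asymmetry is determined up to constants, for all $1/4\le\lambda<\kappa\le 1$ and all symmetric extreme-value copulas whose Kendall's tau is bounded away from zero. It is the reciprocal of an explicit integral of the Pickands dependence function. The lower bound holds even when the copula and the shape parameters are known, and it is attained by a single test that uses none of them. When $\kappa=1$, the smallest detectable value of $1-\lambda$ is of order $n^{-\tau}$ for a Gumbel–Hougaard copula with Kendall's tau $\tau>1/2$, $n^{-1+o(1)}$ for a Hüsler–Reiss copula, and $n^{-1/2}$ for a Student extreme-value copula. By contrast, the Cramér–von Mises statistics of Genest, Kojadinovic, Nešlehová and Yan [*Bernoulli* **17** (2011) 253–275], for a regular family fitted by Kendall's tau, keep their null limit whenever $1-\lambda=o(n^{-1/2})$. Still for $\kappa=1$, the exact asymptotic power envelope of rank tests is found for Gumbel–Hougaard copulas with $\tau\ge1/2$, and the detection exponent is found for positively dependent Clayton, Frank and Normal copulas.

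## 1. Introduction

Consider a random sample $(X_1,Y_1),\ldots,(X_n,Y_n)$ from a distribution with unknown continuous margins and copula $C$. Inference on $C$ is usually based on the pairs $(U_i,V_i)$ of ranks divided by $n+1$. Their empirical distribution function is denoted by $C_n$, and a test that depends only on them is called a rank test.

By a result of Pickands [14], an extreme-value copula can be written as

$$C(e^{-x},e^{-y})=e^{-\ell(x,y)},\qquad \ell(x,y)=(x+y)A\Big(\frac{y}{x+y}\Big),$$

where $A$ is convex and $\max(t,1-t)\le A(t)\le1$. The common parametric families are symmetric, meaning that $C(u,v)=C(v,u)$. Asymmetric models are obtained from them by the device of Khoudraji [10],

$$C_{\lambda,\kappa}(u,v)=u^{1-\lambda}v^{1-\kappa}C(u^\lambda,v^\kappa).$$

For the Gumbel–Hougaard copula, this gives the asymmetric logistic model of Tawn [16].

Genest *et al.* [5] test whether $A$ belongs to a parametric family $\{A_\theta\}$ by means of

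$$S_n=n\int_0^1\{A_n(t)-A_{\theta_n}(t)\}^2\,dt,$$

where $A_n$ is one of the rank-based estimators $A_n^{\rm P}$ and $A_n^{\rm CFG}$ studied by Genest and Segers [7]. They report good power against $C_{0.3,0.8}$ for the CFG version. They also find the Gumbel–Hougaard, Galambos, Hüsler–Reiss and Student extreme-value families so close that they question whether the choice among them matters.

The purpose of this paper is to determine how much better any rank test can do against Khoudraji's alternatives. Throughout, the alternative satisfies

$$1/4\le\lambda<\kappa\le1. \tag{1}$$

The case $\lambda>\kappa$ follows by exchanging the variables. For symmetric $A$, define

$$g_A(t)=\frac{A(t)-(1-t)}{t},\qquad I_A(\epsilon)=\int_0^{1/2}\frac{dt}{\epsilon+g_A(t)},\qquad \Delta_A(\lambda,\kappa)=(\kappa-\lambda)^2I_A(1-\lambda).$$

The main result is that a sample size of order $1/\Delta_A(\lambda,\kappa)$ is necessary and sufficient to detect the asymmetry of $C_{\lambda,\kappa}$. The constants depend only on the error probabilities and on a positive lower bound for Kendall's tau $\tau(C)$. No smoothness is required of $A$.

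Tests of symmetry for copulas have been proposed by Kojadinovic and Yan [12], Genest *et al.* [6] and Beare and Seo [1], among others. Their statistics are built on $A_n$ or $C_n$ at the scale $n^{-1/2}$. It will be seen that for a fixed copula other than independence, and $\kappa=1$, this scale is optimal if and only if $I_A(0)<\infty$.

Three earlier ideas are related to this work. Tawn [16, 17] showed that Fisher information can be infinite on the boundary of logistic models with parametric margins, and obtained the rate $(n\log n)^{-1/2}$ for testing independence. The mechanism behind the faster rates below is that of sparse mixture detection, as in Ingster [8] and Cai and Wu [3]. Finally, the aim of matching bounds at each individual distribution comes from work on discrete testing by Valiant and Valiant [18]. The difficulty here is that both the margins and the symmetric copula are unknown.

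The lower bound is given in Section 2 and the test that attains it in Section 3. The resulting rates are compared with those of $S_n$ in Section 4. Exact power is considered in Section 5, and copulas outside the extreme-value class in Section 6. Proofs are collected in the appendices.

## 2. Lower bound

Let $C$ be a symmetric extreme-value copula. With $s=t/(1-t)$,

$$g_A(t)=\frac{\ell(s,1)-1}{s}=\frac1s\int_0^s\ell_x(r,1)\,dr, \tag{2}$$

where $\ell_x$ is the right derivative in the first variable. Thus $g_A$ is nondecreasing, with values in $[0,1]$.

Small values of $g_A$ near zero mean that a very large $X$ is seldom paired with an ordinary $Y$. Khoudraji's device creates such pairs at a rate proportional to $1-\lambda$. The integral $I_A(1-\lambda)$ measures how clearly they stand out.

**Proposition 1.** *Let $C$ be a symmetric extreme-value copula with Pickands dependence function $A$, and assume (1). For every $n$, the power function $\pi$ of any rank test satisfies*

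$$|\pi(C_{\lambda,\kappa})-\pi(C_{\kappa,\kappa})|\le\frac{9}{\lambda\kappa}\{n\Delta_A(\lambda,\kappa)\}^{1/2},\qquad |\pi(C_{\lambda,\kappa})-\pi(C)|\le\frac{17}{\lambda}\{n\Delta_A(\lambda,1)\}^{1/2}.$$

The proof is in Appendix A. As $C_{\kappa,\kappa}$ is symmetric, the first inequality limits every test of symmetry. The second limits every goodness-of-fit test for a family containing $C$. In both cases, the test may depend on $A$, $\lambda$ and $\kappa$.

## 3. Proposed test

### 3.1. The statistic

For $u,v\in[0,1]$, count the observations in the two discordant corners of the unit square:

$$N(u,v)=\sum_{i=1}^n\mathbf 1(1-U_i\le u,\ V_i\le v),\qquad N'(u,v)=\sum_{i=1}^n\mathbf 1(1-V_i\le u,\ U_i\le v).$$

The comparison of discordant cells goes back to McNemar [13]. Here it is made on the logarithmic scale and averaged over all cut points, so that sparsely populated corners receive the greatest weight. For a function $f\ge0$ on $[0,1]^2$, write

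$$\Psi(f)=\iint\log(1+f)\,du\,dv,\qquad \Omega(f)=\iint\frac{uv}{1+f}\,du\,dv,$$

and set

$$Z_n=\frac{\Psi(N)-\Psi(N')}{\{\Omega(N)+\Omega(N')\}^{1/2}},\qquad D_n=\sqrt n\,\sup_{u,v}|C_n(u,v)-C_n(v,u)|.$$

The second statistic is due to Genest *et al.* [6]. The proposed test rejects for large values of

$$M_n=\max(|Z_n|,D_n).$$

This statistic has no tuning parameter and can be computed in $O(n^2)$ operations.

### 3.2. Level and power

Let $\mathcal S$ be the class of copulas that are stochastically increasing in both variables, that is, concave in each argument. Garralda-Guillem [4] proved that it contains all extreme-value copulas. The next two results are established in Appendix B.

**Proposition 2.** *For every $\alpha\in(0,1)$, there is a finite constant $c_\alpha$ such that $\Pr(M_n>c_\alpha)\le\alpha$ for all $n$ and all symmetric $C\in\mathcal S$.*

**Proposition 3.** *For every $\alpha\in(0,1)$ and $\tau_0>0$, there is a finite constant $K(\alpha,\tau_0)$ with the following property. Let $C$ be a symmetric extreme-value copula with Pickands dependence function $A$ and $\tau(C)\ge\tau_0$, and assume (1). If*

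$$n\Delta_A(\lambda,\kappa)\ge K(\alpha,\tau_0),$$

*then $\Pr(M_n>c_\alpha)\ge1-\alpha$ under $C_{\lambda,\kappa}$.*

Fix $\alpha<1/2$. By Propositions 1–3, the smallest sample size at which a rank test of level $\alpha$ can have power $1-\alpha$ lies between two constant multiples of $1/\Delta_A(\lambda,\kappa)$. This holds whether the null hypothesis is the single copula $C_{\kappa,\kappa}$ or the set of all symmetric members of $\mathcal S$. Some restriction such as $\tau(C)\ge\tau_0$ is needed, because the device leaves the independence copula unchanged.

The value of $c_\alpha$ is not computed here. To test the fit of a symmetric family in $\mathcal S$, one can replace it by the supremum, over that family, of the $(1-\alpha)$-quantiles of $M_n$. These quantiles can be simulated. Their supremum is at most $c_\alpha$, so the level is guaranteed on the family and Proposition 3 still applies.

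## 4. Comparison with the Cramér–von Mises test

### 4.1. Detection boundaries

Fix a symmetric extreme-value copula $C$ other than independence, and let $\epsilon_n$ solve $n\epsilon^2I_A(\epsilon)=1$. Note that $\epsilon I_A(\epsilon)$ is nondecreasing. Hence $M_n$ is consistent against $C_{\lambda,1}$ if $(1-\lambda)/\epsilon_n\to\infty$, and no rank test separates $C_{\lambda,1}$ from $C$ if $(1-\lambda)/\epsilon_n\to0$. The same holds for $C_{\lambda,\kappa}$ when $\kappa-\lambda$ is of the same order as $1-\lambda$.

By monotone convergence, $\sqrt n\,\epsilon_n\to I_A(0)^{-1/2}$. The rate $n^{-1/2}$ can therefore be improved if and only if

$$\int_0^{1/2}\frac{t\,dt}{A(t)-(1-t)}=\infty. \tag{3}$$

**Table 1.** Order of the detection boundary for the four symmetric extreme-value families of [5]

| Family | Parameter | Order of $\epsilon_n$ |
|---|---|---|
| Gumbel–Hougaard | $0<\tau<1/2$ | $n^{-1/2}$ |
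| | $\tau=1/2$ | $(n\log n)^{-1/2}$ |
| | $1/2<\tau<1$ | $n^{-\tau}$ |
| Galambos | $0<\theta<1$ | $n^{-1/2}$ |
| | $\theta=1$ | $(n\log n)^{-1/2}$ |
| | $\theta>1$ | $n^{-\theta/(1+\theta)}$ |
| Hüsler–Reiss | $\theta>0$ | $n^{-1}\exp(\theta\sqrt{2\log n})$ |
| Student extreme-value | correlation in $(-1,1)$ | $n^{-1/2}$ |

To check Table 1, suppose that $g_A(t)\asymp t^\beta$ as $t\to0$. Then $I_A(\epsilon)$ is of order $1$, $\log(1/\epsilon)$ or $\epsilon^{1/\beta-1}$, according as $\beta<1$, $\beta=1$ or $\beta>1$. This covers three of the families:

- For the Gumbel–Hougaard copula, $\ell=(x^\theta+y^\theta)^{1/\theta}$, so $\beta=\theta-1$ and $\beta/(1+\beta)=1-1/\theta=\tau$.
- For the Galambos copula, $\ell=x+y-(x^{-\theta}+y^{-\theta})^{-1/\theta}$, so $\beta=\theta$.
- For the Student extreme-value copula with correlation $\rho$ and $\nu$ degrees of freedom, $g_A(0+)$ is the $t_{\nu+1}$ distribution function at $-\rho\{(\nu+1)/(1-\rho^2)\}^{1/2}$. This is positive, so $\beta=0$.

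The Hüsler–Reiss family is parametrized so that $\ell_x(s,1)=\mu(s)=\Phi(\theta/2+\theta^{-1}\log s)$, where $\Phi$ is the standard Normal distribution function. By (2), $\mu(s/2)/2\le g_A(t)\le\mu(s)$. As $\mu(s)/s^2$ is increasing near zero, $I_A(\epsilon)\asymp\mu^{-1}(\epsilon)/\epsilon$. The entry in the table then follows from $\mu^{-1}(\epsilon)\asymp\exp\{-\theta\sqrt{2\log(1/\epsilon)}\}$.

For the Gumbel–Hougaard copula, the values $\tau=0.25$, $0.50$ and $0.75$ used in [5] fall in three different regimes.

### 4.2. Behavior of $S_n$

Let $\tau_n$ be the sample value of Kendall's tau, and put $\zeta_i(t)=\min\{-\log(U_i)/(1-t),-\log(V_i)/t\}$. Recall that $1/A_n^{\rm P}(t)$ is the average of the $\zeta_i(t)$. Up to an additive constant, $-\log A_n^{\rm CFG}(t)$ is the average of their logarithms. The following result is proved in Appendix C.

**Proposition 4.** *Let $C\in\mathcal S$ and assume (1). Samples of size $n$ from $C$ and $C_{\lambda,\kappa}$ can be coupled so that the two versions of each of $\tau_n$, $C_n$, $1/A_n^{\rm P}$ and $\log A_n^{\rm CFG}$ differ by $O_P(1-\lambda)$ in the supremum norm. The bound is uniform in $n$, $C$, $\lambda$ and $\kappa$.*

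Now let $C$ belong to a one-parameter extreme-value family that is regular in the following sense. As in Proposition 1 of [5], the map $\theta\mapsto A_\theta$ is continuously differentiable in the supremum norm, and $\sqrt n(A_n-A_\theta,\theta_n-\theta)$ converges weakly under $C$. In addition, $\theta_n$ is obtained by inverting Kendall's tau, which has a continuous nonzero derivative in $\theta$.

If $1-\lambda=o(n^{-1/2})$, Proposition 4 shows that $\sqrt n(A_n-A_\theta,\theta_n-\theta)$ has the same limit under $C_{\lambda,\kappa}$ as under $C$. Hence so does $S_n$. A test that compares $S_n$ with a consistent estimate of its null quantile then has limiting power equal to its level.

Thus $S_n$ misses the optimal rate whenever (3) holds. To detect $1-\lambda=\epsilon$ with $\kappa=1$, it needs a sample size of order at least $\epsilon^{-2}$. For $M_n$, order $\epsilon^{-4/3}$ suffices at the Gumbel–Hougaard copula with $\tau=0.75$, and $\epsilon^{-1-o(1)}$ suffices at any Hüsler–Reiss copula.

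## 5. Exact power in the Gumbel–Hougaard model

For the Gumbel–Hougaard copula with $\theta\ge2$, the bounds can be made asymptotically exact. Put $\tau=1-1/\theta$ and

$$W_\theta(x,y)=\Big(\frac{\ell}{x}\Big)^{\theta-1}\frac{\ell}{\ell+\theta-1},\qquad k_\theta=\frac1\theta\int_0^\infty r^{1/\tau}(r+\theta-1)^{1-1/\tau}e^{-r}\,dr,$$

where $\ell=(x^\theta+y^\theta)^{1/\theta}$. Given $h>0$, define $a_n$ and a random variable $\Lambda$ as follows.

(a) If $\theta=2$, then $a_n=h(k_2n\log n)^{-1/2}$ and $\Lambda$ is $\mathcal N(-h^2/2,h^2)$.

(b) If $\theta>2$, then $a_n=h(k_\theta n)^{-\tau}$ and

$$\Lambda=\lim_{T\to\infty}\Big\{\sum_{\Gamma_j\le T}\log(1+h\Gamma_j^{-\tau})-\frac{hT^{1-\tau}}{1-\tau}\Big\}, \tag{4}$$

where the $\Gamma_j$ are the points of a unit Poisson process on $(0,\infty)$.

**Proposition 5.** *Let $C$ be the Gumbel–Hougaard copula with parameter $\theta\ge2$. Let $\lambda_n=1/(1+a_n)$ and $\alpha\in(0,1)$, and choose $q$ so that $\Pr(\Lambda>q)=\alpha$.*

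*(a) Every sequence of rank tests of asymptotic level $\alpha$ at $C$ has limiting power at most $\mathrm E\{e^\Lambda\mathbf 1(\Lambda>q)\}$ against $C_{\lambda_n,1}$.*

*(b) Let $\theta_n$ be a rank-based estimator with $\theta_n-\theta=O_P(n^{-1/2})$ under $C$. The test that rejects when*

$$\hat\Lambda_n=\sum_{i=1}^n\log\{1+a_nW_{\theta_n}(-\log U_i,-\log V_i)\}-na_n>q$$

*has asymptotic level $\alpha$ at $C$ and attains this bound.*

For $\theta=2$, the bound equals $\Phi\{h-\Phi^{-1}(1-\alpha)\}$. Unlike $M_n$, the test in (b) is tuned to a given $\theta$ and $h$ through $a_n$ and $q$. The likelihood calculation in Appendix D is of the kind found in [8, 16, 17]. The point of the proposition is that ranks lose none of the limiting power.

## 6. Extension to other positively dependent copulas

For $C\in\mathcal S$, define

$$p_C(u,v)=v-C(1-u,v),\qquad m_C(u,v)=\frac{p_C(u,v)}{uv}.$$

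The function $p_C$ is convex in each variable and vanishes on the axes. Hence $m_C$, the average density of $C$ over a discordant corner, is nondecreasing in each variable and bounded by $m_C(1,1)=1$. Consider the following conditions on a copula $C$.

(L) The function $\ell(x,y)=-\log C(e^{-x},e^{-y})$ is finite, submodular and convex in each variable.

(R) For some $\beta\in[0,\infty)$, one has $\inf\{m_C(u,v):u,v\le1/2,\ uv=w\}=w^{\beta+o(1)}$ as $w\to0$.

Condition (L) implies that $C\in\mathcal S$. Indeed, it gives $0\le\ell_x\le1$, so that $\partial C/\partial u=\ell_xe^{x-\ell}$ is nondecreasing in $x=-\log u$. The other variable is treated likewise. The next result is proved in Appendix E.

**Proposition 6.** *Let $C$ be a symmetric copula, other than independence, that satisfies (L) and (R). Put $\gamma=\max\{1/2,\beta/(1+\beta)\}$ and $\lambda_n=1-n^{-r}$ with $r>0$.*

*(a) If $r<\gamma$, then $M_n\to\infty$ in probability under $C_{\lambda_n,1}$.*

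*(b) If $r>\gamma$, then $\pi(C_{\lambda_n,1})-\pi(C)\to0$ for every sequence of rank tests.*

The positively dependent Clayton, Frank and Normal copulas satisfy (L). Their densities are totally positive of order two [9], which makes $\ell$ submodular. In each case, $\log(\partial C/\partial u)$ is concave in $\log u$; for the Normal copula, this follows from the concavity of $\log\Phi$. As tail integrals of log-concave functions are log-concave, $\ell$ is convex in $x$.

For the Frank copula, the density is bounded away from zero, so $\beta=0$ and $\gamma=1/2$. For the Clayton copula with parameter $\theta>0$, one has $m_C(u,v)\asymp v^\theta$ on $(0,1/2]^2$, so $\gamma=\max\{1/2,\theta/(1+\theta)\}$.

For the Normal copula with correlation $\rho\in(0,1)$, let $u=\Phi(-s)$ and $v=\Phi(-t)$ with $s,t\ge0$. Up to terms of order $\log(2+s+t)$,

$$-\log(uv)=\frac{s^2+t^2}{2},\qquad-\log p_C(u,v)=\frac{s^2+t^2+2\rho st}{2(1-\rho^2)}.$$

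The extreme case is $s=t$, which gives $\beta=\rho/(1-\rho)$ and $\gamma=\max(1/2,\rho)$.

## 7. Conclusion

Away from independence, the difficulty of detecting Khoudraji asymmetry in an extreme-value copula is governed by the rate at which $A$ approaches its lower bound at the end points. Families whose dependence functions look almost identical can differ greatly in this respect. At a common value of Kendall's tau, the boundary ranges from $n^{-1/2}$ for the Student extreme-value copula to nearly $n^{-1}$ for the Hüsler–Reiss copula.

The statistic $M_n$ adapts to all these cases. It is designed for asymmetry only, so in a goodness-of-fit analysis it would accompany $S_n$. When the gain is polynomial, it comes from rare discordant pairs, which recording errors could also produce. No simulations were carried out, and the sample sizes at which the gain becomes appreciable remain to be determined.

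## Appendix A: Proof of Proposition 1

The first part of the argument applies to any copula satisfying (L). Extreme-value copulas do so, because $\ell$ is convex and $\ell_x(x,y)=\ell_x(x/y,1)$ is nonincreasing in $y$.

Let $(\xi,\eta)$ have survival function $e^{-\ell}$. Let $E$ and $E'$ be standard exponential variables, independent of each other and of $(\xi,\eta)$. For $a,b\in[0,3]$, let $P_{a,b}$ be the law of

$$\big(\min(\xi,E/a),\ \min(\eta,E'/b)\big). \tag{5}$$

Applying $x\mapsto e^{-x}$ to both coordinates gives a pair with distribution function $u^av^bC(u,v)$. Its copula is $C_{1/(1+a),1/(1+b)}$. It therefore suffices to compare the laws $P_{a,b}$.

Write $S=e^{-\ell-by}$, and let $Q$ be the measure with density $-\partial S/\partial y=(\ell_y+b)S$. Distinguishing which variable achieves the first minimum in (5) gives

$$dP_{a,b}=e^{-ax}(dP_{0,b}+a\,dQ). \tag{6}$$

Denote by $S_{00},S_{10},S_{01},S_{11}$ the values of $S$ at the corners of a square, starting from the lower left. Submodularity gives $S_{00}S_{11}\ge S_{10}S_{01}$. The $P_{0,b}$-mass of the square is thus at least $(S_{00}-S_{10})(S_{00}-S_{01})/S_{00}$. By Lebesgue's differentiation theorem, $dP_{0,b}\ge\ell_x\,dQ$. Consequently,

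$$w=\frac{dQ}{d(P_{0,b}+aQ)}\le\frac1{a+\ell_x}.$$

Let $0\le a'<a$ and $\delta=a-a'$. By (6), $e^{-\delta x}dP_{a',b}=(1-\delta w)\,dP_{a,b}$. For the Hellinger distance $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$, it follows that

$$H(P_{a,b},P_{a',b})\le\Big\{\int(1-e^{-\delta x/2})^2dP_{a',b}\Big\}^{1/2}+\Big\{\int(1-\sqrt{1-\delta w})^2dP_{a,b}\Big\}^{1/2}.$$

Now $\int x^2dP_{a',b}\le2$ and $\int w^2dP_{a,b}\le\int w\,dQ$. Hence

$$H^2(P_{a,b},P_{a',b})\le\delta^2\Big(1+2\int\frac{dQ}{a+\ell_x}\Big). \tag{7}$$

For a symmetric extreme-value copula, the density of $Q$ is at most $4e^{-\max(x,y)}$. Substituting $x=sy$, and then using the monotonicity of $\ell_x(\cdot,1)$ and (2), one finds

$$\int\frac{dQ}{a+\ell_x}\le4\int_0^\infty\frac{ds}{\{a+\ell_x(s,1)\}\max(1,s)^2}\le8\int_0^1\frac{ds}{a+\ell_x(s,1)}\le32\,I_A(a).$$

Take $a=1/\lambda-1$ and $b=1/\kappa-1$. Since $a\ge1-\lambda$ and $I_A(1-\lambda)\ge1/4$, the right-hand side of (7) is at most $68\,\delta^2I_A(1-\lambda)$. The total variation distance between $n$-fold products is at most $\sqrt n\,H$. The first inequality follows on taking $a'=b$, for which $\delta=(\kappa-\lambda)/(\lambda\kappa)$.

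For the second, the symmetry of $C$ gives

$$H(P_{a,b},P_{0,0})\le H(P_{a,b},P_{0,b})+H(P_{b,0},P_{0,0}).$$

Each term is at most $\lambda^{-1}\{68\,\Delta_A(\lambda,1)\}^{1/2}$, because $\epsilon^2I_A(\epsilon)$ is increasing. ∎

## Appendix B: Proofs of Propositions 2 and 3

In what follows, $K$ is an absolute constant that may change from line to line. The pairs $(U_i^*,V_i^*)$ are the unobserved sample from the copula, and $N^*$ is defined from them as $N$ is from the ranks. Thus $N^*(u,v)$ is binomial with parameters $n$ and $p_C(u,v)$.

Two standard facts will be used. First, let $u_1<\cdots<u_n$ be uniform order statistics and put $t_j=j/(n+1)$. There is a random variable $R\ge1$, bounded in probability uniformly in $n$, such that

$$R^{-1}\le u_j/t_j\le R,\qquad|u_j-t_j|\le Rn^{-1/2}\min(u_j,t_j)^{1/4},\qquad 1\le j\le n. \tag{8}$$

This follows from the linear bounds and weighted approximations in [15], Chapters 10 and 11. One variable $R$ can be chosen to serve for the four samples $(U_i^*)$, $(1-U_i^*)$, $(V_i^*)$ and $(1-V_i^*)$.

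Second, if $B$ is binomial with parameters $n-1$ and $p$, then $\mathrm E[\{(B+1)(B+2)\}^{-1}]\le(np)^{-2}$. Therefore

$$\mathrm E(1+B)^{-2}\le8(1+np)^{-2}. \tag{9}$$

The same bound holds, a fortiori, with $n$ trials.

**Lemma 1.** *If $0\le f\le n$, then $n\Omega(f)\ge1/8$ and*

$$\iint(uv)^{-3/4}\log\frac{1+n}{1+f}\,du\,dv\le K\{n\Omega(f)\}^{1/2}.$$

*Proof.* The first claim is immediate. Put $r=(1+n)uv/(1+f)$. The logarithm is at most $8r^{1/8}+|\log(uv)|$. As $(uv)^{-6/7}$ is integrable, Hölder's inequality bounds the integral by $K[1+\{(n+1)\Omega(f)\}^{1/8}]$. The first claim completes the proof. ∎

**Lemma 2.** *For a sample from $C\in\mathcal S$, let $\sigma_C^2=\Omega(np_C)$ and $\psi_C=\mathrm E\,\Psi(N^*)$. The variables*

$$\frac{\Omega(N)}{\sigma_C^2},\qquad\frac{\sigma_C^2}{\Omega(N)},\qquad\frac{\Psi(N)-\psi_C}{\sigma_C}$$

*are bounded in probability, uniformly in $n$ and $C$.*

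*Proof.* Drop the subscript $C$. For $z=(u,v)$, write $|z|=uv$ and $f(z)=|z|/\{1+np(z)\}$, so that $\sigma^2=\int f$. The claims are first proved with $N^*$ in place of $N$.

Let $N^*_-$ be the count without the first observation. Deleting that observation changes $\Psi(N^*)$ by at most

$$\int\frac{\mathbf 1\{(1-U_1^*,V_1^*)\le z\}}{1+N^*_-(z)}\,dz.$$

The Efron–Stein inequality ([2], Theorem 3.1), the Cauchy–Schwarz inequality and (9) give

$$\operatorname{var}\Psi(N^*)\le8\iint\frac{np(z\wedge z')}{\{1+np(z)\}\{1+np(z')\}}\,dz\,dz'.$$

By monotonicity, $m(z\wedge z')\le\{m(z)m(z')\}^{1/2}$. The integrand is therefore at most

$$\frac{\{f(z)f(z')\}^{1/2}}{\max(u,u')\max(v,v')}.$$

The kernel $1/\max(u,u')$ has norm at most $4$ on $L^2(0,1)$, by Schur's test with the function $u^{-1/2}$. Hence $\operatorname{var}\Psi(N^*)\le128\,\sigma^2$.

Next, (9) gives $\mathrm E\,\Omega(N^*)\le3\sigma^2$. In the other direction, the Cauchy–Schwarz inequality gives

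$$\sigma^4\le\Omega(N^*)\int\frac{|z|(1+N^*)}{(1+np)^2}\,dz,$$

and the last integral has mean $\sigma^2$. All three claims thus hold for $N^*$.

To pass to ranks, note that (8) implies $N(z)\ge N^*(z/R)$ and $N^*(z)\ge N(z/R)$. It follows that

$$R^{-4}\le\Omega(N)/\Omega(N^*)\le R^4.$$

Let $N^\circ(u,v)$ count the indices with $1-U_i\le u$ and $V_i^*\le v$. For fixed $v$, the function $\log\{1+N^*(\cdot,v)\}$ has jumps $d_j\ge0$ at the order statistics $u_j$ of the $1-U_i^*$. The function $\log\{1+N^\circ(\cdot,v)\}$ has the same jumps at the points $t_j$. Their integrals over $[0,1]$ differ by at most

$$\sum_jd_j|u_j-t_j|\le\frac{R}{\sqrt n}\sum_jd_ju_j^{1/4}\le\frac{R}{\sqrt n}\int_0^1u^{-3/4}\log\frac{1+n}{1+N^*(u,v)}\,du.$$

Integrating in $v$ and applying Lemma 1 yields $|\Psi(N^*)-\Psi(N^\circ)|\le KR\,\Omega(N^*)^{1/2}$. The same argument in the second coordinate, with the weights $t_j^{1/4}$ in (8), yields $|\Psi(N)-\Psi(N^\circ)|\le KR\,\Omega(N)^{1/2}$. Both differences are $O_P(\sigma)$. ∎

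*Proof of Proposition 2.* If $C$ is symmetric, Lemma 2 applies to $N$ and $N'$ with the same $\psi_C$ and $\sigma_C$. Hence $Z_n=O_P(1)$, uniformly.

By Kiefer [11], the empirical distribution function of the $(U_i^*,V_i^*)$ is within $O_P(n^{-1/2})$ of $C$, uniformly in $C$. Copulas are Lipschitz, so (8) implies that

$$\sqrt n\,\|C_n-C\|_\infty=O_P(1) \tag{10}$$

uniformly over all $n$ and all copulas. In particular, $D_n=O_P(1)$ under symmetry. ∎

The next lemma deals with small departures. For $C\in\mathcal S$, put

$$J_C(\epsilon)=\sup_{0<v\le1}\ v\int_0^1\frac{du}{\epsilon+m_C(u,v)}.$$

**Lemma 3.** *Let the symmetric copula $C\in\mathcal S$ and $\epsilon\in(0,3/4]$ depend on $n$. If $\epsilon=O(n^{-1/2})$ and $n\epsilon^2J_C(\epsilon)\to\infty$, then $Z_n\to\infty$ in probability under $C_{1-\epsilon,1}$.*

*Proof.* Write $\lambda=1-\epsilon$, $G=C_{\lambda,1}$ and $G'(u,v)=G(v,u)$. Let $p$, $m$, $f$ and $\sigma$ refer to $C$, as in the proof of Lemma 2.

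The right derivative of $G$ in $u$ is $\epsilon C(u^\lambda,v)/u^\lambda+\lambda\,\partial_1C(u^\lambda,v)$, which is nonincreasing. Concavity in $v$ is clear, so $G,G'\in\mathcal S$. As $C(u,v)/u$ is nonincreasing in $u$, one also has $G,G'\le C$, whence $\sigma_G,\sigma_{G'}\le\sigma$. By Lemma 2, it suffices to show that

$$(\psi_G-\psi_{G'})/\sigma\to\infty. \tag{11}$$

Put $w=1-(1-u)^\lambda\ge\lambda u$ and $q=1-(1-u)^\epsilon\in[\epsilon u,u]$. Direct calculation, with $m\le1$, gives

$$p_G(u,v)=v\{q+(u-q)m(w,v)\}\ge\epsilon uv+p(\lambda u,v),\qquad p_{G'}(u,v)=v^\epsilon p(u,v^\lambda)\le p(u,v^\lambda).$$

For $s\in[0,1]$, let $\varphi(s)=\log(1+n)-\mathrm E\log\{1+\mathrm{Bin}(n,s)\}$, and let $\varphi(s)=0$ for $s>1$. This function is nonnegative and nonincreasing. The substitutions $u\mapsto\lambda u$ and $v\mapsto v^\lambda$ therefore yield

$$\iint\varphi(p_G)\le\frac1\lambda\iint\varphi(p+\epsilon uv),\qquad\iint\varphi(p_{G'})\ge\frac1\lambda\iint v^{\epsilon/\lambda}\varphi(p).$$

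Consequently,

$$\lambda(\psi_G-\psi_{G'})\ge\iint\{\varphi(p)-\varphi(p+\epsilon uv)\}-\frac\epsilon\lambda\iint|\log v|\,\varphi(p). \tag{12}$$

On $(0,1)$, one has $-\varphi'(s)=n\,\mathrm E\log\{1+1/(1+B)\}$, where $B$ is binomial with parameters $n-1$ and $s$. Jensen's inequality and (9) give

$$\frac{n}{2(1+ns)}\le-\varphi'(s)\le\frac{3n}{1+ns}.$$

The upper bound and Lemma 1 show that the last term in (12) is at most $K\epsilon\sqrt n\,\sigma$. The lower bound shows that the first integrand is at least $\frac12\log(1+n\epsilon f)-\epsilon$, where the subtracted $\epsilon$ allows for arguments exceeding $1$.

Restricting the integral that defines $\sigma^2$ to $[0,u]\times[0,v]$ gives

$$\sigma^2\ge\frac{(uv)^2}{4\{1+np(u,v)\}}\ge\frac{f(u,v)^2}{4}.$$

Thus $f\le2\sigma$. By concavity, $\log(1+n\epsilon f)\ge f\log(1+2n\epsilon\sigma)/(2\sigma)$. As $n\sigma^2\ge1/8$, it follows from (12) that

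$$\lambda(\psi_G-\psi_{G'})/\sigma\ge\tfrac14\log(1+2n\epsilon\sigma)-K\epsilon\sqrt n. \tag{13}$$

It remains to show that $n\epsilon\sigma\to\infty$. Fix $v$, and let $u_0$ be the largest $u\le1$ with $np(u,v)\le1$. Then $u_0v\le2f(u_0,v)\le4\sigma$, while $1/m\le2nf$ for $u>u_0$. Restricting the integral that defines $\sigma^2$ to $[0,1]\times[0,v]$ also gives $v\int_0^1f(u,v)\,du\le2\sigma^2$. Hence $J_C(\epsilon)\le4\sigma/\epsilon+4n\sigma^2$, that is,

$$n\epsilon^2J_C(\epsilon)\le4n\epsilon\sigma+4(n\epsilon\sigma)^2.$$

So $n\epsilon\sigma\to\infty$, and (11) follows from (13). ∎

Larger departures are detected by $D_n$.

**Lemma 4.** *For each $\tau_0>0$, there is $c>0$ such that*

$$\sup_{u,v}|C_{\lambda,\kappa}(u,v)-C_{\lambda,\kappa}(v,u)|\ge c(\kappa-\lambda)$$

*whenever (1) holds and $C\in\mathcal S$ is symmetric with $\tau(C)\ge\tau_0$.*

*Proof.* Let $\chi(x,y)=x+y+\log C(e^{-x},e^{-y})$, so that $0\le\chi\le\min(x,y)$. Put $d=\tau_0/8$. Since

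$$\tau(C)=4\iint(C-uv)\,dC+4\iint(C-uv)\,du\,dv,$$

the difference $C-uv$ is at least $d$ at some point $(e^{-x_0},e^{-y_0})$. There, $x_0,y_0\le\log(1/d)$ and $\chi(x_0,y_0)\ge d/2$.

Let $r=\lambda/\kappa$ and $z_j=(r^jx_0,r^{-j}y_0)$. Let $k\ge1$ be the first index with $r^kx_0\le d/4$. As $r\ge1/4$, the number $r^{-k}$ is bounded in terms of $d$. Hence so are $k(\kappa-\lambda)\le k\log(1/r)$ and the points $z_0,\ldots,z_k$.

Because $\chi(z_k)\le d/4$, some $j<k$ satisfies $\chi(z_j)-\chi(z_{j+1})\ge d/(4k)$. Write $z_j=(\kappa x,\lambda y)$, so that $z_{j+1}=(\lambda x,\kappa y)$. Then

$$C_{\lambda,\kappa}(e^{-y},e^{-x})-C_{\lambda,\kappa}(e^{-x},e^{-y})=e^{-x-y}\{e^{\chi(z_j)}-e^{\chi(z_{j+1})}\}\ge e^{-x-y}\frac{d}{4k},$$

which proves the claim. ∎

*Proof of Proposition 3.* It suffices to show that $M_n\to\infty$ in probability along every admissible sequence with $n\Delta_A(\lambda,\kappa)\to\infty$. Passing to subsequences, one may assume that $\sqrt n(\kappa-\lambda)$ either tends to infinity or is bounded. In the first case, $D_n\to\infty$ by Lemma 4 and (10).

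In the second case, write $C_{\lambda,\kappa}=\tilde C_{1-\epsilon,1}$, where $\tilde C=C_{\kappa,\kappa}$ and $\epsilon=1-\lambda/\kappa$. Note that

$$\kappa-\lambda\le\epsilon\le\min\{4(\kappa-\lambda),\,1-\lambda\}.$$

The copula $\tilde C$ is symmetric and extreme-value, and its dependence function satisfies $g_{\tilde A}=1-\kappa+\kappa g_A$. Hence $\epsilon^2I_{\tilde A}(\epsilon)\ge\Delta_A(\lambda,\kappa)/2$.

For $u\le1/2$, the inequality $-\log(1-u)\le u/(1-u)$ and (2) give

$$m_{\tilde C}(u,e^{-1})\le\frac{\tilde\ell\{u/(1-u),1\}-1}{u}\le2g_{\tilde A}(u).$$

Therefore $J_{\tilde C}(\epsilon)\ge I_{\tilde A}(\epsilon)/(2e)$, and Lemma 3 applies to $\tilde C$. ∎

## Appendix C: Proof of Proposition 4

As seen in the proof of Lemma 3, $C_{\lambda,1}\in\mathcal S$ whenever $C\in\mathcal S$. The coordinates can thus be modified one at a time, and it suffices to treat $\kappa=1$.

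Use the coupling (5), in which $\xi_i=-\log U_i^*$ is replaced by $\min(\xi_i,E_i/a)$ with $a=1/\lambda-1$, and $\eta_i=-\log V_i^*$ is unchanged. The expected number of modified pairs is $n(1-\lambda)$. Each one changes $\tau_n$ and $C_n$ by $O(1/n)$, which settles these two cases.

Let $e_r=-\log\{1-r/(n+1)\}$, so that $\hat\xi_i=-\log U_i$ equals $e_r$ when $\xi_i$ has rank $r$. Let $d_i$ be the absolute change in $\hat\xi_i+\log\hat\xi_i$. Let $T_r$ and $T_r'$ be the sets of indices of the $r$ smallest first coordinates before and after modification. Since $e_{r+1}-e_r\le1/(n-r)$,

$$d_i\le\sum_{r=1}^{n-1}\frac{1+1/e_r}{n-r}\,\mathbf 1(i\in T_r\triangle T_r').$$

The sets $T_r\setminus T_r'$ and $T_r'\setminus T_r$ have the same size, and the $\xi_i$ are larger on the second. An index in the second set satisfies $E_i\le a\xi_{(r)}$. Using the lack of memory of the exponential distribution, one obtains

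$$\mathrm E\sum_{i\in T_r\triangle T_r'}(1+\xi_i)\le2a(n-r)\,\mathrm E\{\xi_{(r)}(2+\xi_{(r)})\}\le16a(n-r)e_r(1+e_r).$$

The last step uses $\mathrm E\xi_{(r)}\le2e_r$ and $\mathrm E\xi_{(r)}^2\le8e_r^2$, which follow from Rényi's representation. Therefore

$$\mathrm E\,\frac1n\sum_i(1+\xi_i)d_i\le\frac{16a}n\sum_r(1+e_r)^2\le Ka.$$

As $C\in\mathcal S$,

$$\mathrm E(\eta\mid\xi=x)\le\mathrm E(\eta\mid\xi>x)\le\mathrm E(\eta\mid\eta>x)=1+x. \tag{14}$$

The $d_i$ depend only on the $\xi_j$ and $E_j$. Moreover, $\hat\eta_i=-\log V_i\le\eta_i+\log R$ by (8). Hence

$$\frac1n\sum_i(1+\hat\eta_i)d_i=O_P(a).$$

Finally, $\log\zeta_i(t)$ changes by at most $d_i$. The variable $\zeta_i(t)$ changes by at most $2d_i$ if $t\le1/2$. If $t\ge1/2$, both of its values are at most $2\hat\eta_i$, so it changes by at most $2\hat\eta_id_i$. Averaging over $i$ completes the proof. ∎

## Appendix D: Proof of Proposition 5

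Work under $C$, with the notation of Appendix C, and write $a=a_n$. Note that $a\sqrt n\to0$.

The density of $P_{0,0}$ is $\ell_x\ell_y\{1+(\theta-1)/\ell\}e^{-\ell}$, so $W_\theta=dQ/dP_{0,0}$. By (6), the log-likelihood ratio of $P_{a,0}^n$ to $P_{0,0}^n$ is

$$\Lambda_n=\sum_i\log(1+aW_i)-a\sum_i\xi_i=\sum_i\log(1+aW_i)-na+o_P(1),$$

where $W_i=W_\theta(\xi_i,\eta_i)$.

A change of variables shows that $\{\xi/\ell(\xi,\eta)\}^\theta$ is uniform and independent of $\ell(\xi,\eta)$, whose density is $(r+\theta-1)e^{-r}/\theta$. It follows that

$$\mathrm EW_i=1,\qquad\Pr(W_i>w)=k_\theta w^{-1/\tau}\quad(w\ge1).$$

*The case $\theta=2$.* Truncate the $W_i$ at $w_n=(n\log\log n)^{1/2}$. With probability tending to one, no term is affected. Furthermore,

$$aw_n\to0,\qquad na\,\mathrm E(W_i;W_i>w_n)\to0,\qquad na^2\,\mathrm E(W_i^2;W_i\le w_n)\to h^2.$$

Lindeberg's theorem gives $a\sum(W_i-1)\rightsquigarrow\mathcal N(0,h^2)$, and Chebyshev's inequality gives $a^2\sum W_i^2\to h^2$ in probability. A Taylor expansion then yields $\Lambda_n\rightsquigarrow\Lambda$. Here $\Lambda$ is continuous and $\mathrm Ee^\Lambda=1$.

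*The case $\theta>2$.* The points $\Gamma_{ni}=nk_\theta W_i^{-1/\tau}$ have density $1/n$ on $(0,nk_\theta)$, so they converge to a unit Poisson process. Also, $aW_i=h\Gamma_{ni}^{-\tau}$. Split both the sum and the centering $na=na\,\mathrm EW_i$ according as $\Gamma_{ni}\le T$ or not.

The first part converges to the expression in braces in (4). The variance and the absolute value of the mean of the second part are at most

$$na^2+h^2\int_T^\infty x^{-2\tau}\,dx.$$

As $\tau>1/2$, this vanishes when $n\to\infty$ and then $T\to\infty$. The same estimate shows that the limit in (4) exists in probability, and $\Lambda_n\rightsquigarrow\Lambda$.

The exponential of the expression in braces is a martingale in $T$ with mean one. The factor contributed by $(1,T]$ is bounded in $L^2$ and independent of the factor contributed by $(0,1]$. Hence $\mathrm Ee^\Lambda=1$. The law of $\Lambda$ is continuous, being infinitely divisible with infinite Lévy measure.

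In both cases, Le Cam's lemmas ([19], Chapter 6) show that the alternatives are contiguous, and that the test $\mathbf 1(\Lambda_n>q)$ has the stated limiting level and power. Part (a) follows from the Neyman–Pearson lemma.

*Passage to ranks.* For (b), it remains to show that $\hat\Lambda_n-\Lambda_n=o_P(1)$. Locally uniformly in $\theta$, the function $\log W_\theta$ is Lipschitz in $(\log x,\log y)$, and its derivative in $\theta$ is $O\{1+|\log(x/y)|\}$.

The derivative of $\log(-\log u)$ is at most $1/\{u(1-u)\}$ in absolute value. Thus (8) gives

$$|\log(\hat\xi_i/\xi_i)|\le\min\big\{2\log R,\ 2R^2n^{-1/2}\min(U_i^*,1-U_i^*)^{-3/4}\big\},$$

and likewise for $\hat\eta_i/\eta_i$. Also, $\max_i|\log(\xi_i/\eta_i)|=O_P(\log n)$.

Put $\delta_i=|\log W_{\theta_n}(\hat\xi_i,\hat\eta_i)-\log W_i|$. These bounds show that $\max_i\delta_i=O_P(1)$ and, uniformly in $i$,

$$\delta_i\le O_P(n^{-1/2})F(\xi_i,\eta_i),\qquad F(x,y)=x^{-3/4}+y^{-3/4}+e^{3x/4}+e^{3y/4}.$$

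The density of $Q$ is at most $e^{-\max(x,y)}$, so $\mathrm E\{W_iF(\xi_i,\eta_i)\}=\int F\,dQ<\infty$. Therefore

$$|\hat\Lambda_n-\Lambda_n|\le a\sum_iW_i\delta_ie^{\delta_i}+o_P(1)=O_P(a\sqrt n)+o_P(1)=o_P(1).\qquad∎$$

## Appendix E: Proof of Proposition 6

Let $\beta'>\max(\beta,1)$. Condition (R) and the monotonicity of $m_C$ give $m_C(u,v)\ge m_C(u/2,v/2)\ge c(uv)^{\beta'}$ on $(0,1]^2$, for some $c>0$. Hence $J_C(\epsilon)=O(\epsilon^{1/\beta'-1})$.

Conversely, $J_C(\epsilon)\ge uv/\{\epsilon+m_C(u,v)\}$ for all $u,v$. Take $u=v=1$ if $\beta\le1$, and optimize over $uv=\epsilon^{1/\beta}$ if $\beta>1$. Together, these bounds give

$$\epsilon^2J_C(\epsilon)=\epsilon^{1/\gamma+o(1)}\qquad(\epsilon\to0). \tag{15}$$

As $C\in\mathcal S$ is not the independence copula, $\tau(C)>0$. Part (a) now follows from Lemma 4 and (10) if $r<1/2$, and from Lemma 3 if $1/2\le r<\gamma$.

For (b), apply (7) with $a'=b=0$, so that $Q$ has density $\Pr(\xi>x\mid\eta=y)e^{-y}$. Put $v=e^{-y}$ and $x'=\min(x,1)$. Convexity of $\ell$ in $x$ gives

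$$\ell_x(x,y)\ge\frac{\ell(x',y)-y}{x'}\ge\frac{1-e^{-x'}}{x'}\,m_C(1-e^{-x'},v)\ge\frac12m_C(x'/2,v).$$

By (14) with the variables exchanged, $\int_1^\infty\Pr(\xi>x\mid\eta=y)\,dx\le1+y$. Treating $x\le1$ and $x>1$ separately, one finds that for $a\le1/2$,

$$\int\frac{dQ}{a+\ell_x}\le4\int_0^1(2+|\log v|)\int_0^1\frac{du}{a+m_C(u,v)}\,dv\le KJ_C(a)\log^2(1/a).$$

The last step holds because the inner integral is at most $\min\{J_C(a)/v,1/a\}$ and $J_C(a)\ge1/2$.

With $a=1/\lambda_n-1\sim n^{-r}$, relations (7) and (15) give $nH^2(P_{a,0},P_{0,0})\le n^{1-r/\gamma+o(1)}$. This tends to zero when $r>\gamma$. ∎
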